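# Model selection with the Bayesian Entropy Criterion in large collections of generative models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bayesian Entropy Criterion (BEC) of Bouchard and Celeux selects a generative classifier without any explicit penalty. Their consistency result concerns a fixed finite collection of regular models, exactly one of which is true. We first prove a finite-sample risk bound for models of finite VC dimension, which may be nested, singular or all wrong. We then study nested two-class Gaussian models with equal proportions, identity variance and opposite, nonzero, square-summable true means. For these models we show that BEC contains a hidden penalty, quadratic in the dimension. With $n$ observations and $N_n\to\infty$ models, the selected classifier is strongly Bayes consistent if $\log N_n\le 2^n/n^7$, and its error rate tends to $1/2$ if $\log N_n\ge n^22^n$. In the first regime, if one model is true and $N_n/n^{2/3}\to\infty$, the selected dimension has order $n^{2/3}$ and the excess error has order $n^{-1/3}$, with explicit limit laws.

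**Key-words:** Generative classification, Bayesian Entropy Criterion, Bayes consistency, Nested models, Implicit penalty, Cube root asymptotics.

## 1 Introduction

A generative classifier is obtained by fitting a distribution to each class, and it is usually chosen among many candidate models. Criteria such as AIC and BIC judge a candidate by its fit to the joint distribution, which may say little about its error rate. Bouchard and Celeux [6] proposed instead to maximize BEC, the difference between the maximized joint and marginal log-likelihoods.

Their main result, Proposition 1 of [6], states that BEC eventually selects the true model in a fixed finite collection of regular models, provided that exactly one model is true. Their Proposition 2 shows that the difference in BEC between two nested true models is asymptotically centered, so the criterion has a plateau. Vandewalle, Biernacki, Celeux and Govaert [20] gained parsimony by doubling the implicit penalty of BEC, in an analysis that also concerns fixed models. Related consistency theorems rely on an explicit diverging penalty, both for finite collections [2, 16] and for unbounded ones [11]. The theory of minimal penalties [1, 4] describes what happens on either side of a critical penalty level, whereas the plateau places BEC exactly at that level to first order.

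BEC was designed for large collections, and none of these results says whether it yields a good classifier there. This article gives three answers.

- For any distribution and any finite collection of models with VC dimensions at most $n$, we bound the risk of the selected classifier (Proposition 1). Bayes consistency follows when the complexity of the collection is $o(n)$ and the truth is approximated by models satisfying Wald's conditions. In general, $o(n)$ cannot be enlarged.
- For the nested Gaussian models of Section 4, BEC works far beyond that limit. Our main result, Proposition 4, locates the largest admissible number of models at $\log\log N_n=n\log2+O(\log n)$. No model needs to be true.
- For the same models, the plateau is in fact a parabola. BEC charges a model of dimension $k=o(n)$ about $\kappa k^2/n$, with $\kappa$ explicit (Proposition 2). This determines the selected dimension and the error rate (Proposition 5).

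To our knowledge, these are the first guarantees for BEC in growing collections. The scale $n^{2/3}$ is known in other models as the dimension at which Wilks' approximation fails [8, 12, 18]. Here we need the sign and the value of the correction for a mixture likelihood, and also control of dimensions much larger than $n$.

Section 2 fixes the notation. Section 3 treats general collections and Section 4 the Gaussian models. Section 5 discusses the scope of the results.

## 2 Generative classifiers and the BEC criterion

Let $(\mathbf x,\mathbf y)=(x_i,y_i)_{i\le n}$ be the first $n$ terms of an iid sequence distributed as $(X,Y)$, where $Y$ takes $K$ values. A model $m$ is a family of densities $p(x,y|\theta)$, $\theta\in\Theta_m$. We write $\eta(y|x)$ for the true class probabilities and $\eta_\theta(y|x)$ for those given by $\theta$. Bold arguments denote products over the sample. The classifier maximizing $\eta_\theta(\cdot|x)$ has error rate $\mathrm{err}(\theta)$, and $\mathrm{err}^*$ is the Bayes error rate.

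The selected model $\hat m$ maximizes, over a finite collection $\mathcal M_n$,
$$\mathrm{BEC}(m)=\log p(\mathbf x,\mathbf y|\hat\theta_m)-\log p(\mathbf x|\tilde\theta_m).$$
In the definition of [6], $\hat\theta_m$ and $\tilde\theta_m$ maximize the joint and the marginal likelihood. In Section 3 we allow any estimators satisfying $p(\mathbf x|\tilde\theta_m)\ge p(\mathbf x|\hat\theta_m)>0$. This covers the EM algorithm started at $\hat\theta_m$ and stopped at any time, and it implies
$$\mathrm{BEC}(m)\le\log\eta_{\hat\theta_m}(\mathbf y|\mathbf x).\tag{1}$$

Class probabilities are compared through the Hellinger loss
$$d_\theta(x)=1-\sum_y\sqrt{\eta(y|x)\eta_\theta(y|x)},\qquad d(\theta)=E\,d_\theta(X).$$
The usual plug-in bound and the Cauchy–Schwarz inequality give
$$\mathrm{err}(\theta)-\mathrm{err}^*\le E\sum_y|\eta_\theta(y|X)-\eta(y|X)|\le\sqrt{8d(\theta)}.\tag{2}$$

## 3 Behavior of BEC in a general collection

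Assume that the sets $\{(x,y,c):\eta_\theta(y|x)\ge c\}$, $\theta\in\Theta_m$, have VC dimension at most $v_m\in\{1,\dots,n\}$, and that the suprema below are measurable. The complexity of the collection is
$$\mathcal C_n=\log\sum_{m\in\mathcal M_n}(7Kn/v_m)^{2v_m}.$$

**Proposition 1** *Let $\Delta_m=\log\eta(\mathbf y|\mathbf x)-\mathrm{BEC}(m)$. For every distribution of $(X,Y)$ and every $z>0$, with probability at least $1-e^{-z}$,*
$$\frac18\big(\mathrm{err}(\hat\theta_{\hat m})-\mathrm{err}^*\big)^2\le d(\hat\theta_{\hat m})\le\frac{\min_m\Delta_m+2\mathcal C_n+2z}{n}.$$

PROOF. Fix $m$ and write $v=v_m$. We first show that
$$E\sup_{\theta\in\Theta_m}\left(\frac{\eta_\theta(\mathbf y|\mathbf x)}{\eta(\mathbf y|\mathbf x)}\right)^{1/2}(1+d(\theta))^n\le(7Kn/v)^{2v}.\tag{3}$$
Let $\mathbf x'$ be an independent copy of $\mathbf x$. The left side is at most $E\Psi(\mathbf x,\mathbf x')$, where
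$$\Psi(\mathbf x,\mathbf x')=\sum_{\mathbf y}\sup_\theta\prod_i\sqrt{\eta(y_i|x_i)\eta_\theta(y_i|x_i)}\;\big(1+d_\theta(x_i')\big).$$

Fix $\mathbf x,\mathbf x'$ and put $\varepsilon=v/(Kn)$. Consider the array of integers $\lfloor\sqrt{\eta_\theta(y|x)}/\varepsilon\rfloor$, indexed by the $2n$ points and the $K$ classes. It is determined by at most $2K^2n^2/v$ comparisons of the form $\eta_\theta(y|x)\ge j^2\varepsilon^2$. By Sauer's lemma it takes at most $(2eK^2n^2/v^2)^v$ values. Let $\mathcal R$ contain one parameter for each value. Then
$$\Psi(\mathbf x,\mathbf x')\le\sum_{\theta\in\mathcal R}\prod_i\Big(1+\frac vn-d_\theta(x_i)\Big)\Big(1+\frac vn+d_\theta(x_i')\Big).$$

The same $\mathcal R$ serves after exchanging $x_i$ and $x_i'$ for any set of indices, and these exchanges preserve the law of $(\mathbf x,\mathbf x')$. Averaging over them replaces the $i$th factor by $(1+v/n)^2-d_\theta(x_i)d_\theta(x_i')\le e^{2v/n}$. Since $2e^3<49$, (3) follows.

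Now sum (3) over $m$ and apply Markov's inequality and (1). With probability at least $1-e^{-z}$, every $m$ satisfies
$$n\log(1+d(\hat\theta_m))\le\Delta_m/2+\mathcal C_n+z.$$
The model $\hat m$ minimizes $\Delta_m$, and $\log(1+d)\ge d/2$ on $[0,1]$. Together with (2), this gives the result. □

Suppose that $(X,Y)$ has a density $p$. Call $m$ a *Wald model* if $\Theta_m$ is a compact metric space, the densities are continuous in $\theta$, $E\sup_\theta\log^+[p(X|\theta)/p(X)]<\infty$, and $\hat\theta_m$ maximizes the joint likelihood.

**Corollary 1** *Assume that $\mathcal C_n=o(n)$. Assume also that, for every $\varepsilon>0$, some Wald model with $\inf_\theta\mathrm{KL}(p,p(\cdot|\theta))<\varepsilon$ belongs to $\mathcal M_n$ for all large $n$. Then, almost surely, $d(\hat\theta_{\hat m})\to0$ and $\mathrm{err}(\hat\theta_{\hat m})\to\mathrm{err}^*$.*

PROOF. For such a model and any $\theta\in\Theta_m$,
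$$\Delta_m\le\log\frac{p(\mathbf x,\mathbf y)}{p(\mathbf x,\mathbf y|\theta)}+\sup_{\theta'\in\Theta_m}\log\frac{p(\mathbf x|\theta')}{p(\mathbf x)}.$$
By Wald's one-sided uniform law of large numbers [22], the last term divided by $n$ has upper limit at most $\sup_{\theta'}E\log[p(X|\theta')/p(X)]\le0$. Hence $\limsup\Delta_m/n\le\varepsilon$ almost surely. Apply Proposition 1 with $z=2\log n$ and the Borel–Cantelli lemma. □

We add three remarks.

- A model with $\liminf d(\hat\theta_m)>0$ is therefore selected only finitely often. This gives the conclusion of Proposition 1 of [6], whose proof uses that the limiting class probabilities of each wrong model are wrong. Some separation of this kind is necessary. Indeed, two models that differ only by a fixed density for an independent extra variable have the same BEC.
- The Gaussian and Gaussian mixture models of [6] have finite VC dimension, because their class probabilities are definable in the real exponential field [14, 23]. No identifiability or nonsingular information is needed. The proof of (3) adapts a standard exponential moment method [24]. Comparable rates are known for other conditional density estimators [3].
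- The condition $\mathcal C_n=o(n)$ is sharp. Let $X$ be uniform on $[0,1]$, let $K=2$ and $\eta(1|x)=2/3$. Compare two models with uniform marginal, in which $\eta_\theta$ is constant on one cell or on each of $\lceil\varepsilon n\rceil$ equal cells. Here BEC is the maximized conditional log-likelihood, so it selects the larger model. A positive proportion of the cells contain only points of class 2, and consistency fails for every $\varepsilon>0$.

## 4 Asymptotic behavior of BEC for nested Gaussian models

### 4.1 The models

Let $Y$ be uniform on $\{-1,1\}$ and let $X=Y\mu+\xi$. Here $\xi$ is an independent sequence of iid $\mathcal N(0,1)$ variables, and $\mu$ is a fixed square-summable sequence with $a=|\mu|>0$.

Model $k$ replaces $\mu$ by $\theta\in\mathbb R^k$, completed with zeros. It thus states that only the first $k$ variables discriminate. With respect to the law of $\xi$,
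$$p(x,y|\theta)=\tfrac12\exp(y\theta^\top x-|\theta|^2/2).$$
From now on $\hat\theta_k$ and $\tilde\theta_k$ are global maximizers, and $\hat k$ maximizes BEC over $1\le k\le N_n$. Writing $\Phi$ and $\varphi$ for the normal distribution function and density, $\mathrm{err}(\theta)=\Phi(-\theta^\top\mu/|\theta|)$ and $\mathrm{err}^*=\Phi(-a)$.

Put $\mu^k=(\mu_1,\dots,\mu_k)$, $a_k=|\mu^k|$ and $b_k=a^2-a_k^2$. The $n\times k$ matrix with entries $y_ix_{ij}$ is
$$W_k=\mathbf 1(\mu^k)^\top+Z_k,$$
where $Z_k$ is standard Gaussian, and $\hat\theta_k=W_k^\top\mathbf 1/n$. Let $f=\log\cosh$ and $\ell(u)=\log(1+e^{-2u})=f(u)-u+\log2$. The marginal log-likelihood is
$$L_k(\theta)=\sum_if((W_k\theta)_i)-n|\theta|^2/2.$$

We work with $F_k=-\mathrm{BEC}(k)$, which has three expressions:
$$F_k=\max L_k-\frac{|W_k^\top\mathbf 1|^2}{2n}+n\log2,\tag{4}$$
$$F_k=\max_\theta\Big\{\sum_i\ell((W_k\theta)_i)-\frac n2|\theta-\hat\theta_k|^2\Big\},\tag{5}$$
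$$F_k=\max_{t\in[-1,1]^n}\Big\{\frac{|W_k^\top t|^2-|W_k^\top\mathbf 1|^2}{2n}+\sum_i\mathcal E(t_i)\Big\}.\tag{6}$$
In (6), $\mathcal E(t)$ is the entropy of a sign with mean $t$, and we used $f(u)+\log2=\max_{|t|\le1}\{tu+\mathcal E(t)\}$.

For $U\sim\mathcal N(\rho^2,\rho^2)$, $T=\tanh U$ and $D=1-T^2$, define
$$H(\rho)=E\ell(U),\qquad q(\rho)=ET^2,\qquad r(\rho)=ED^2,\qquad\kappa(\rho)=\frac{r(\rho)}{4q(\rho)^2}\quad(\rho>0).$$
Unless otherwise stated, $q,r,\kappa$ are evaluated at $a$. The densities of $U$ at $-u$ and at $u$ have ratio $e^{-2u}$, so $ET=ET^2$. Gaussian integration by parts then gives
$$E[UT]=\rho^2,\qquad H'(\rho)=-\rho(1-q(\rho)).\tag{7}$$
Thus $H$ decreases strictly from $H(0)=\log2$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$, uniformly over the values of $k$ considered. Polynomially many such events hold simultaneously for all large $n$, almost surely. We use the following standard facts [7, 10, 21].

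- **(F1)** A 1-Lipschitz function of a standard Gaussian vector is within $x$ of its mean with probability at least $1-2e^{-x^2/2}$.
- **(F2)** With the same probability, all singular values of $Z_k$ are within $\sqrt{\min(n,k)}+x$ of $\sqrt{\max(n,k)}$.
- **(F3)** W.o.p., $|\chi^2_j-j|\le2\sqrt j\log n+2\log^2n\le j/\log n+3\log^3n$.
- **(F4)** An average of $n$ independent variables, with uniformly bounded moments of each order, is w.o.p. within $\omega=n^{-2/5}$ of its mean.
- **(F5)** Partial sums $\Sigma_j$ of independent vectors in a normed space satisfy $P(\max_j\|\Sigma_j\|>3x)\le3\max_jP(\|\Sigma_j\|>x)$.

### 4.2 The hidden penalty

We first localize the marginal estimator. The lemma is of the same type as the results of [15], but we need it for dimensions up to a multiple of $n$.

In an orthonormal basis where $\mu^k=a_ke_1$, the marginal Fisher information at $\mu^k$ is
$$J=\mathrm{diag}\big(\mathrm{Var}(UT)/a_k^2,\ q(a_k),\dots,q(a_k)\big),$$
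with $U$ taken at $\rho=a_k$. For $a_k\in[a/2,a]$, its eigenvalues are bounded away from zero.

**Lemma 1** *For every $\varepsilon>0$ there are $\delta,\alpha>0$ with the following property. For $k\le\alpha n$ with $a_k\ge a/2$, w.o.p. the ball $|\theta-\mu^k|\le\delta$ contains a global maximizer of $L_k$, and $\|n^{-1}\nabla^2L_k+J\|\le\varepsilon$ on this ball.*

PROOF. Take $\alpha\le1$ and $C=a+3$. By (F2), $\|W_k\|\le C\sqrt n$ w.o.p. Critical points satisfy $n\theta=W_k^\top\tanh(W_k\theta)$, so they lie in the ball $|\theta|\le C$. On that ball, $L_k/n$ and its expectation $\bar L$ are $2C$-Lipschitz. For fixed $\theta$, $L_k(\theta)$ is $C\sqrt n$-Lipschitz in $Z_k$.

Apply (F1) on an $\varepsilon'$-net with at most $(3C/\varepsilon')^k$ points. For any $\varepsilon'\in(0,1)$ and $\alpha$ small enough, w.o.p.
$$\sup_{|\theta|\le C}|L_k(\theta)/n-\bar L(\theta)|\le5C\varepsilon'.\tag{8}$$
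The difference $\bar L(\mu^k)-\bar L(\theta)$ is a Kullback–Leibler divergence between two mixtures. It is a continuous function of $(a_k,\theta_1,|\theta|)$ alone, and it vanishes only at $\theta=\pm\mu^k$. Since $L_k$ is even, compactness and (8) give the first assertion for any given $\delta$, once $\alpha$ is small.

Let $w_i$ be the rows of $W_k$ and let $v$ be a unit vector. Then
$$n^{-1}v^\top\nabla^2L_k(\theta)v=n^{-1}\sum_if''(w_i^\top\theta)(w_i^\top v)^2-1.$$
At $\theta=\mu^k$ the summands are iid and uniformly subexponential. Bernstein's inequality on a $1/4$-net of the sphere gives $\|n^{-1}\nabla^2L_k(\mu^k)+J\|\le\varepsilon/3$ w.o.p., for small $\alpha$.

Since $f''$ is 1-Lipschitz with values in $[0,1]$, for every $M>0$,
$$|f''(w^\top\theta)-f''(w^\top\mu^k)|\,(w^\top v)^2\le2M|w^\top(\theta-\mu^k)|\,|w^\top v|+4(|w^\top v|-M)_+^2.$$
The sample average of the first term is at most $2MC^2\delta$. The square root of the average of the second is $2C$-Lipschitz in $v$ and $2n^{-1/2}$-Lipschitz in $Z_k$, and its expectation tends to zero uniformly as $M\to\infty$. By (F1) on a net, that average is w.o.p. at most $\varepsilon/3$ for all $v$, when $M$ is large and $\alpha$ is small. Choose $M$, then $\delta=\varepsilon/(6MC^2)$, then $\alpha$. □

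For $a_k>0$, put $u=W_k\mu^k$ and $t=\tanh u$. In the basis above, $W_k=(u/a_k,\ V)$, where $V$ is an $n\times(k-1)$ standard Gaussian matrix independent of $u$. Define
$$S_k=\frac{|V^\top t|^2}{2|t|^2}-\frac{|V^\top\mathbf 1|^2}{2n}.$$
This is half a difference of two $\chi^2_{k-1}$ variables, as in Proposition 2 of [6]. The next result gives the term that follows it.

**Proposition 2** *For every $\varepsilon>0$ there is $\alpha>0$ such that, w.o.p., all $k\le\alpha n$ with $a_k\ge a/2$ satisfy*
$$\Big|F_k-\sum_i\ell(u_i)-S_k-\kappa(a_k)\frac{k^2}n\Big|\le\varepsilon\frac{k^2}n+n^{1/4}.$$

PROOF. In this proof $q,r,U,T,D$ refer to $\rho=a_k$. All estimates hold w.o.p., and implied constants depend only on $a$. Let $\varepsilon$ be small, take $\delta,\alpha$ from Lemma 1, and decrease $\alpha$ so that $\sqrt\alpha$ is small compared with both $\varepsilon$ and $\delta$.

Completing the square in the first coordinate in (4) gives
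$$F_k=\sum_i\ell(u_i)+\big[\max L_k-L_k(\mu^k)\big]-\frac{|V^\top\mathbf 1|^2}{2n}-\frac12\chi_1^2.\tag{9}$$
We evaluate the bracket at a trial point and then add a Newton correction.

*The trial point.* Let $g=V^\top t$, $s=|g|/|t|^2$, $e=g/|g|$ and $\theta_0=(a_k,se)$. If $k=1$, take $s=0$ and omit the terms involving $e$. We have $|t|^2=n(q+O(\omega))$ and $s^2|t|^2\sim\chi^2_{k-1}$. Hence
$$ns^2=(1+o(1))\,k/q+O(\log^3n),\qquad s=O(\sqrt\alpha).\tag{10}$$

We now use Gaussian conditioning, as in [5]. Let $\Pi$ be the projection onto $t^\perp$. We may write $V=tg^\top/|t|^2+\Pi V'$, with $V'$ standard Gaussian and independent of $(u,g)$. Then
$$h:=Ve=\zeta+(s-\gamma)t,\qquad\zeta=V'e,\qquad\gamma=t^\top\zeta/|t|^2=O(\omega).$$
The vector $\zeta$ is standard Gaussian and independent of $(u,g)$.

Let $\psi$ be a fixed function of at most linear growth and $j$ a fixed integer. The binomial formula and (F4) give
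$$\frac1n\sum_i\psi(u_i)h_i^j=E\big[\psi(U)(G+sT)^j\big]+O(\omega),\tag{11}$$
where $G\sim\mathcal N(0,1)$ is independent of $U$, and $s$ is held fixed in the expectation. Likewise $\sum_i(1+|u_i|)|h_i|^j=O(n)$, which controls the Taylor remainders below. We also use
$$t^\top h=s|t|^2,\qquad\sum_if''(u_i)=n-|t|^2,$$
$$f''(U)=D,\qquad f'''(U)=-2TD,\qquad f''''(U)=4T^2D-2D^2.$$

*The value at $\theta_0$.* Since $W_k\theta_0=u+sh$, Taylor's formula gives
$$\begin{aligned}L_k(\theta_0)-L_k(\mu^k)={}&\frac{s^2|t|^2}2+\frac{s^2}2\sum_if''(u_i)(h_i^2-1)\\&+\frac{s^3}6\sum_if'''(u_i)h_i^3+\frac{s^4}{24}\sum_if''''(u_i)h_i^4+O(ns^5).\end{aligned}$$
By (11), the coefficient of $ns^4$ in the three sums is
$$E\big[\tfrac12T^2D-T^2D+\tfrac18(4T^2D-2D^2)\big]=-r/4.$$
Therefore
$$L_k(\theta_0)-L_k(\mu^k)=\frac{|V^\top t|^2}{2|t|^2}-\frac r4ns^4+O(ns^5+n\omega s^2).\tag{12}$$

*The gradient at $\theta_0$.* Its first coordinate is $a_k^{-1}\sum_iu_i\tanh(u_i+sh_i)-na_k$. By (11), this equals
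$$\frac n{a_k}\Big(E[UT]-a_k^2+s^2E\big[U(TD+\tfrac12f'''(U))\big]\Big)+O(ns^3+n\omega).$$
The parenthesis vanishes, by (7) and the formula for $f'''$. The component along $e$ is
$$\begin{aligned}h^\top\tanh(u+sh)-ns&=s\sum_if''(u_i)(h_i^2-1)+\frac{s^2}2\sum_if'''(u_i)h_i^3+O(ns^3)\\&=O(ns^3+n\omega).\end{aligned}$$

Along a unit vector $e'\perp e$ of $\mathbb R^{k-1}$, the component is $(V'e')^\top\Pi\tanh(u+sh)$. Given $(u,g,\zeta)$, the vectors $V'e'$ associated with an orthonormal basis of $e^\perp$ are independent and standard Gaussian. These components, absent if $k\le2$, thus have total squared norm
$$\chi^2_{k-2}\,|\Pi\tanh(u+sh)|^2.$$

Since $\Pi t=0$, the vector $\Pi\tanh(u+sh)$ is within $O(\sqrt n\,s^2)$ of $s\,\Pi(f''(u_i)h_i)_{i\le n}$. By (11),
$$\sum_if''(u_i)^2h_i^2=n(r+O(s^2+\omega)),\qquad\sum_it_if''(u_i)h_i=O(ns+n\omega).$$
Hence $|\Pi\tanh(u+sh)|^2=ns^2(r+O(s+\omega))$. Writing $\nabla=\nabla L_k(\theta_0)$ and using (10) and (F3), we obtain
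$$\frac{\nabla^\top J^{-1}\nabla}{2n}=(1+O(\varepsilon))\frac{rk^2}{2q^2n}+O(n^{1/5}).\tag{13}$$

*The Newton correction.* The ball of Lemma 1 contains $\theta_0$, the point $\theta_0+J^{-1}\nabla/n$, and a global maximizer. Second-order expansions from $\theta_0$ to the last two points bound $\max L_k-L_k(\theta_0)$ from below and from above. They show that it equals $1+O(\varepsilon)$ times the left side of (13).

Add this to (12), and use (10) and $n\omega s^2\le\varepsilon ns^4+n^{1/5}/\varepsilon$. The coefficient of $k^2/n$ is
$$\frac r{2q^2}-\frac r{4q^2}+O(\varepsilon)=\kappa(a_k)+O(\varepsilon),$$
and the remaining error is $o(n^{1/4})$. Substituting in (9) and rescaling $\varepsilon$ ends the proof. □

Let $F^*=-\log\eta(\mathbf y|\mathbf x)=\sum_i\ell(y_i\mu^\top x_i)$, and define the deterministic function
$$\Gamma_n(k)=\frac{1-q}2\,nb_k+\kappa\frac{k^2}n.$$

**Corollary 2** *For every $\varepsilon>0$ there is $\alpha>0$ such that, w.o.p., all $k\le\alpha n$ with $b_k\le\alpha$ satisfy*
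$$|F_k-F^*-\Gamma_n(k)|\le\varepsilon\Gamma_n(k)+n^{1/3}\log^{3/2}n.$$

PROOF. The variable $y_i\mu^\top x_i-u_i$ is $\mathcal N(b_k,b_k)$ and $\ell$ is 2-Lipschitz. By Hoeffding's inequality for sub-Gaussian variables, w.o.p.
$$\sum_i\ell(u_i)-F^*=n[H(a_k)-H(a)]+O(\sqrt{nb_k}\log n).$$
For any $\varepsilon'>0$, the remainder is at most $\varepsilon'nb_k+O(\log^2n)$. By (F3), $|S_k|\le\varepsilon'k^2/n+O(n^{1/3}\log^{4/3}n)$. As $b_k\to0$, we have $\kappa(a_k)\to\kappa$, and (7) gives $H(a_k)-H(a)=(1-q+o(1))b_k/2$. Proposition 2 concludes. □

### 4.3 Models of large dimension

For very large $k$, the value of $F_k$ depends on whether the observed labels are the best split of the sample into two groups. For a symmetric $n\times n$ matrix $R$, define the gap
$$\mathcal G(R)=\frac1n\min_{t\in\{-1,1\}^n,\ t\ne\pm\mathbf 1}\big(\mathbf 1^\top R\mathbf 1-t^\top Rt\big).$$
It is 2-Lipschitz for the operator norm, and it is unchanged when a multiple of $I$ is added to $R$. Put $R_k=Z_kZ_k^\top-kI$. By (F2), for all $k$,
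$$P\big(\|R_k\|>6\sqrt{kn}+9n\big)\le2e^{-2n}.\tag{14}$$

By (F1) and (F5), the event $\Omega_n=\{\sup_{k\ge1}|Z_k\mu^k|\le6a\sqrt n\}$ holds w.o.p. On this event, $\|W_kW_k^\top-Z_kZ_k^\top\|\le C_0n$ for all $k$, where $C_0=a^2+12a$. Consequently, on $\Omega_n$ and for all $k$,
$$F_k\ge-\tfrac12\mathcal G(R_k)-C_0n,\qquad e^{F_k}\le2+2^n\exp\big(C_0n-\tfrac12\mathcal G(R_k)\big).\tag{15}$$
The first inequality comes from (6). The second comes from (4) and the bound $2^ne^{L_k(\theta)}\le\sum_{t\in\{-1,1\}^n}\exp(|W_k^\top t|^2/(2n))$.

**Lemma 2** *Let $\lambda_k=k^{1/2}n^{-3/2}$. There are absolute constants $c,C>0$ such that, for large $n$ and all $k\ge n^7$,*
$$P(\mathcal G(R_k)\ge-\lambda_k)\le C2^{-n},\qquad P(\mathcal G(R_k)\ge\lambda_k)\ge c\,2^{-n}.$$

PROOF. Changing the signs of rows preserves the law of $Z_k$. This is the gauge symmetry of spin glasses [17]. Almost surely, the values $|Z_k^\top t|$ are distinct for the $2^{n-1}$ pairs $\pm t$. Hence $P(\mathcal G(R_k)\ge0)=2^{1-n}$.

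Let $Q=\mathbf 1\mathbf 1^\top/n$, $\delta=(kn)^{-1/2}$ and $M=I+\delta Q$. The map $Z_k\mapsto MZ_k$ turns $R_k$ into
$$R'=MR_kM+k(2\delta+\delta^2)Q.$$
Suppose that $\|R_k\|\le7\sqrt{kn}$. Then $\|MR_kM-R_k\|\le21$. Since $\mathcal G(Q)=1-(1-2/n)^2\ge2/n$ and $\lambda_k\ge n^2$,
$$\mathcal G(R')\ge\mathcal G(R_k)+4\lambda_k-42\ge\mathcal G(R_k)+\lambda_k.$$
On the same set, the Jacobian of the map times the ratio of the Gaussian densities is at least
$$(1+\delta)^k\exp\big\{-(\delta+\delta^2/2)(k+7\sqrt{kn})\big\}\ge e^{-8}.$$
By a change of variables and (14), every real $x$ satisfies
$$P(\mathcal G(R_k)\ge x+\lambda_k)\ge e^{-8}\big[P(\mathcal G(R_k)\ge x)-2e^{-2n}\big].$$
Take $x=-\lambda_k$ and then $x=0$. □

**Proposition 3** *For every $\alpha>0$ there is $c>0$ such that, almost surely for all large $n$,*
$$F_k\ge n(H(a)+c)\quad\text{for all }\ \alpha n\le k\le\exp(2^n/n^7).$$

PROOF. We may assume that $\alpha$ is small. Put $A=16(C_0+1)^2$ and consider three ranges.

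*The range $\alpha n\le k\le An$.* Let $k_0=\lfloor\alpha n\rfloor$. Corollary 2 with $\varepsilon=1/2$, together with (F4) for $F^*$, gives $F_{k_0}\ge n(H(a)+\kappa\alpha^2/4)$ w.o.p. It suffices to prove that $F_k\ge F_{k_0}-o(n)$ uniformly in this range.

Here $\|W_k\|=O(\sqrt n)$ w.o.p. By (6), replacing $\mu$ by $\mu^{k_0}$ changes $F_k$ by $O(n\sqrt{b_{k_0}})=o(n)$. We may thus assume that the columns after $k_0$ are pure noise. We add them one at a time, as in the cavity method [19].

Let $t=\tanh(W_k\tilde\theta_k)$ and let $z$ be column $k+1$, which is independent of $t$. Since $f(u)\le u\tanh u$,
$$\frac{|W_k^\top t|^2}{2n}\ge\max L_k\ge L_{k_0}(\mu^{k_0}).$$
The expectation of $L_{k_0}(\mu^{k_0})/n$ is the divergence of the mixture from the standard Gaussian, which is bounded away from zero. Hence $|t|^2\ge c'n$ w.o.p., for some $c'>0$.

Evaluate $L_{k+1}$ at $(\tilde\theta_k,s)$, where $s=z^\top t/|t|^2=O(n^{-1/2}\log n)$ w.o.p. This gives
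$$\max L_{k+1}-\max L_k\ge\frac{(z^\top t)^2}{2|t|^2}+\frac{s^2}2\sum_i(1-t_i^2)(z_i^2-1)-|s|^3\sum_i|z_i|^3.$$
By (F4), applied conditionally on $t$, the last two terms are $O(\omega\log^2n)$.

Each variable $z^\top t/|t|$ is standard normal given the preceding columns, so the successive ones are iid. (If $t=0$, replace $t/|t|$ by a fixed unit vector.) The same holds for the variables $z^\top\mathbf 1/\sqrt n$. By (4), $F_k-F_{k_0}$ is therefore at least half a difference of two $\chi^2_{k-k_0}$ variables, minus $o(n)$. By (F3), this is $o(n)$ w.o.p.

*The range $An\le k\le n^7$.* Let $j=\lfloor n/2\rfloor$ and let $\Sigma$ be the sum of the first $j$ rows of $Z_k$. For $i>j$, let $\gamma_i$ be the component of row $i$ along $\Sigma/|\Sigma|$. Take $t_i=1$ for $i\le j$ and $t_i=\operatorname{sign}\gamma_i$ otherwise. Then $|\Sigma|^2\sim j\chi^2_k$, the $\gamma_i$ are iid standard normal, and
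$$|Z_k^\top t|^2=\Big(|\Sigma|+\sum_{i>j}|\gamma_i|\Big)^2+(n-j)\chi^2_{k-1}.$$
By (F3) and (F4), this is w.o.p. at least $nk+(\pi^{-1/2}-o(1))n^{3/2}k^{1/2}$, whereas $|Z_k^\top\mathbf 1|^2=nk+O(n\sqrt k\log n)$. Thus $\mathcal G(R_k)\le-\sqrt{nk}/2$, and (15) gives $F_k\ge n$. This suffices because $H(a)<\log2$.

*The range $n^7\le k\le\exp(2^n/n^7)$.* Cover it by consecutive blocks $[k,k+\lfloor k/n^5\rfloor]$. There are $O(2^n/n^2)$ of them. By (14) and (F5), with probability at least $1-6e^{-2n}$, all $k'$ in a given block satisfy
$$\|R_{k'}-R_k\|\le45\sqrt k/n^2\le\lambda_k/4.$$
By Lemma 2, except with probability $O(2^{-n})$, we then have $\mathcal G(R_{k'})\le-\lambda_k/2\le-n^2/2$ throughout the block. On $\Omega_n$, (15) gives $F_{k'}\ge n$. The total failure probability is $O(n^{-2})$, which is summable. □

### 4.4 The number of models that BEC can compare

We can now prove the main result.

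**Proposition 4** *Consider the models of Section 4.1, with any square-summable $\mu\ne0$.*

*(i) If $N_n\to\infty$ and $\log N_n\le2^n/n^7$ for large $n$, then almost surely $\hat k/n\to0$, $b_{\hat k}\to0$ and $\mathrm{err}(\hat\theta_{\hat k})\to\mathrm{err}^*$. More precisely,*
$$\mathrm{err}(\hat\theta_{\hat k})-\mathrm{err}^*=(1+o(1))\frac{\varphi(a)}{2a}\Big(b_{\hat k}+\frac{\hat k}n\Big)+O\Big(\frac{\log^3n}n\Big).\tag{16}$$

*(ii) If $\log N_n\ge n^22^n$ for large $n$, then $\mathrm{err}(\hat\theta_{\hat k})\to1/2$ almost surely.*

PROOF. (i) The bound (8) does not use the condition $a_k\ge a/2$. Together with (4), it shows that for each fixed $k$, almost surely,
$$F_k/n\to\bar L(\mu^k)-a_k^2/2+\log2=H(a_k).$$
Since $N_n\to\infty$, we get $\limsup F_{\hat k}/n\le H(a)$. Proposition 3 then yields $\hat k/n\to0$. For each $\varepsilon>0$, only finitely many $k$ have $b_k>\varepsilon$, and each of them has $H(a_k)>H(a)$. Hence $b_{\hat k}\to0$.

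W.o.p., for all $k\le n$,
$$|\hat\theta_k-\mu|^2=b_k+(1+o(1))\frac kn+O\Big(\frac{\log^3n}n\Big),\qquad(\hat\theta_k-\mu)^\top\mu=-b_k+O\Big(\frac{\log n}{\sqrt n}\Big).$$
So $\hat\theta_{\hat k}\to\mu$. The angle $\vartheta$ between these two vectors satisfies
$$|\hat\theta_{\hat k}|^2\sin^2\vartheta=|\hat\theta_{\hat k}-\mu|^2-a^{-2}\big((\hat\theta_{\hat k}-\mu)^\top\mu\big)^2.$$
Finally, $\Phi(-a\cos\vartheta)-\Phi(-a)\sim\frac12a\varphi(a)\sin^2\vartheta$, which gives (16).

(ii) Let $k_j=n^{5j+2}$ for $1\le j\le n2^n$. For large $n$, all these dimensions are at most $N_n$. The increments $R_{k_j}-R_{k_{j-1}}$, $j\ge2$, are independent and distributed as $R_{k_j-k_{j-1}}$. By Lemma 2, with probability at least $1-e^{-cn/2}$, one of them has gap at least $\lambda_{k_j}/\sqrt2$.

By (14), with probability at least $1-2n2^ne^{-2n}$, every $j\ge2$ satisfies $\|R_{k_{j-1}}\|\le7\lambda_{k_j}/\sqrt n$. Thus, w.o.p., some $k\le N_n$ has $\mathcal G(R_k)\ge n^2/2$. For this $k$, (15) gives $F_k\le\log3$.

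On the other hand, almost surely for large $n$, $F_k$ exceeds a positive multiple of $n$ for all $k\le n^7$. For $k\ge n$ this is Proposition 3. For $k\le n$, (5) and Jensen's inequality give
$$F_k\ge n\ell(|\hat\theta_k|^2)\ge n\ell((a+3)^2).$$
Hence $\hat k>n^7$, and $|\hat\theta_{\hat k}|\ge|\hat\theta_{n^7}|\to\infty$ by (F3). On $\Omega_n$, $|\hat\theta_k^\top\mu|\le a^2+6a$ for all $k$. The error rate therefore tends to $\Phi(0)=1/2$. □

### 4.5 The selected dimension

Let $B$ be a standard Brownian motion and let
$$\tau=\arg\min_{x\ge0}\{B(x)+x^2\}.$$
This minimizer is almost surely unique [13, Lemma 2.6] and positive. It is the one-sided analogue of Chernoff's variable [9].

**Proposition 5** *Under the assumptions of Proposition 4(i), the following hold.*

*(i) Almost surely, for large $n$,*
$$\Gamma_n(\hat k)\le(1+o(1))\min_{k\le N_n}\Gamma_n(k)+n^{1/3}\log^2n.$$
*In particular, if $b_k\asymp k^{-2\beta}$ with $0<\beta<1/2$ and $N_n\ge n$, then almost surely*
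$$\hat k\asymp n^{1/(1+\beta)},\qquad\mathrm{err}(\hat\theta_{\hat k})-\mathrm{err}^*\asymp n^{-\beta/(1+\beta)}.$$

*(ii) Suppose that $\mu$ has finitely many nonzero coordinates and that $N_n/n^{2/3}\to\infty$. With $c_a=((1-q)/\kappa^2)^{1/3}$,*
$$\frac{\hat k}{n^{2/3}}\xrightarrow{\mathcal D}c_a\tau,\qquad n^{1/3}\big(\mathrm{err}(\hat\theta_{\hat k})-\mathrm{err}^*\big)\xrightarrow{\mathcal D}\frac{\varphi(a)}{2a}\,c_a\tau.$$

PROOF. (i) A minimizer $k_n$ of $\Gamma_n$ has $\Gamma_n(k_n)=o(n)$, so $k_n/n\to0$ and $b_{k_n}\to0$. By Proposition 4(i), Corollary 2 eventually applies to both $k_n$ and $\hat k$, for every $\varepsilon$. The inequality then follows from $F_{\hat k}\le F_{k_n}$.

If $b_k\asymp k^{-2\beta}$ with $\beta<1/2$, the minimum has order $n^{(1-\beta)/(1+\beta)}$ and dominates the remainder. The two terms of $\Gamma_n(\hat k)$ then bound $\hat k$ from below and from above, and (16) gives the error rate.

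(ii) Let $k_*$ be the index of the last nonzero coordinate of $\mu$. By Proposition 4(i), eventually $k_*\le\hat k=o(n)$. For $k\ge k_*$, the vectors $u$ and $t$ of Proposition 2 do not depend on $k$.

Given $u$, the increments of $S_k$ are independent and of the form $(G^2-G'^2)/2$, where $G$ and $G'$ are jointly normal, standard, and have correlation
$$\varrho_n=\frac{\mathbf 1^\top t}{\sqrt n\,|t|}\to\sqrt q.$$
Factoring the difference of squares gives $S_k-S_{k_*}=\sqrt{1-\varrho_n^2}\,M_{k-k_*}$. Here $M$ is a random walk whose steps are products of two independent standard normal variables. By Donsker's theorem and Proposition 2,
$$n^{-1/3}\big(F_{k_*+\lfloor xn^{2/3}\rfloor}-F_{k_*}\big)\xrightarrow{\mathcal D}\sqrt{1-q}\,B(x)+\kappa x^2,$$
for the topology of uniform convergence on compact sets.

It remains to check that $\hat k/n^{2/3}$ is tight. By Proposition 2 with $\varepsilon=\kappa/2$, the inequality $F_{\hat k}\le F_{k_*}$ eventually forces
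$$|M_{\hat k-k_*}|\ge\frac{\kappa\hat k^2}{2n}-3n^{1/4}.$$
By Kolmogorov's inequality, the probability that this holds at some index in $[2^jn^{2/3},2^{j+1}n^{2/3}]$ is $O(8^{-j})$, uniformly in $j\ge0$ and in large $n$. Summing over large $j$ gives tightness.

The argmax theorem [13, Theorem 2.7] now shows that $\hat k/n^{2/3}$ converges in law to the minimizer of the limit process. By Brownian scaling, this minimizer is distributed as $c_a\tau$. The second limit follows from (16). □

## 5 Discussion

For general models, BEC needs neither a unique true model nor a fixed collection to reach the Bayes error rate. Under the conditions of Corollary 1, it tolerates any complexity $o(n)$. For the nested Gaussian models it tolerates doubly exponentially many candidates. The reason is that, to second order, the marginal likelihood overfits more than the joint likelihood. The criterion breaks down when there are so many models that, in one of them, the noise happens to single out the observed labels among all $2^{n-1}$ splits of the sample.

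This protection does not make BEC efficient. In the setting of Proposition 5(ii), the smallest true model has excess error $O_P(1/n)$, while BEC gives order $n^{-1/3}$. This supports the advice of [6] to prefer the simplest model on a plateau, and it measures the cost of not doing so.

The results of Section 4 are proved only for two equally likely Gaussian classes with opposite means and known identity variance, and for exact likelihood maximizers. We leave open the window $2^n/n^7<\log N_n<n^22^n$, as well as the sign of the quadratic term when variances are estimated or when the classes are themselves mixtures.

## References

[1] S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *Journal of Machine Learning Research*, 10:245–279, 2009.

[2] J.-P. Baudry. Estimation and model selection for model-based clustering with the conditional classification likelihood. *Electronic Journal of Statistics*, 9:1041–1077, 2015.

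[3] B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *The Annals of Statistics*, 51:762–790, 2023.

[4] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

[6] G. Bouchard and G. Celeux. Model selection in supervised classification. Research Report 5391, INRIA, 2004.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[9] H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.

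[10] N. Etemadi. On some classical results in probability theory. *Sankhyā A*, 47:215–221, 1985.

[11] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59:1115–1128, 2013.

[12] Y. He, B. Meng, Z. Zeng, and G. Xu. On the phase transition of Wilks' phenomenon. *Biometrika*, 108:741–748, 2021.

[13] J. Kim and D. Pollard. Cube root asymptotics. *The Annals of Statistics*, 18:191–219, 1990.

[14] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45:377–384, 1992.

[15] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *The Annals of Statistics*, 46:2747–2774, 2018.

[16] H. D. Nguyen. PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649, 2023.

[17] H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.

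[18] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16:356–366, 1988.

[19] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[20] V. Vandewalle, C. Biernacki, G. Celeux, and G. Govaert. A predictive deviance criterion for selecting a generative model in semi-supervised classification. *Computational Statistics & Data Analysis*, 64:220–236, 2013.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pages 210–268. Cambridge University Press, 2012.

[22] A. Wald. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20:595–601, 1949.

[23] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.

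[24] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34:2180–2210, 2006.
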